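# A Bernstein–von Mises theorem for margins and observed-scale causal effects in high-dimensional nonparanormal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparanormal directed acyclic graph (DAG), the effect of an intervention on a measured variable depends on the unknown marginal transformations. The rank likelihood eliminates these transformations, and its distribution theory has accordingly concerned latent parameters. We show that the latent Gaussian variables drawn by a rank-likelihood sampler nevertheless provide an asymptotically efficient posterior for the transformations. We prove a joint semiparametric Bernstein–von Mises theorem for the transformations and the latent correlations, with the graph and its ordering unknown. It yields calibrated credible intervals and bands for interventional distributions on the scale of the data. The theorem covers graphs of bounded degree and polynomial growth with $\log p\le n^{1/7}$. For the exact rank likelihood it allows nearly $\sqrt n/\log(np)$ edges. With a taper that acts only on implausibly large latent values, the number of edges may be of order $p\gg n$. We also compute the efficiency bound, which is the Gaussian bound plus an explicit Hermite series.

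**Keywords:** Bernstein–von Mises theorem, Causal effect, Directed acyclic graph, Nonparanormal distribution, Rank likelihood, Semiparametric efficiency

## 1 Introduction

The nonparanormal family of Liu et al. (2009) keeps the conditional-independence structure of a Gaussian model while allowing arbitrary continuous margins. The rank likelihood of Hoff (2007) permits Bayesian inference in this family without a prior on the margins, and has been combined with DAG priors by Castelletti (2024) and Nazari and Arashi (2026a). The latter authors seek calibrated uncertainty for causal effects. They state a parametric Bernstein–von Mises (BvM) theorem for latent effects, assuming a known ordering and $o(\sqrt{n/\log p})$ edges. They leave open both a semiparametric theorem in high dimension and the order-free case.

A latent effect does not, however, say what happens to $X_v$ when $X_u$ is set to $x$. That requires the transformations of both variables. Nandy et al. (2017) work with latent effects, and Mahmoudi and Wit (2018) prove consistency for a first-order approximation to the observed-scale effect. Feldman and Kowal (2024) proposed reading the margins off the latent draws. They proved that this *margin adjustment* is consistent in fixed dimension. The efficiency theory is also fixed-dimensional. Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014) treat the copula parameter, and Chen et al. (2006) obtain efficient margins by sieve maximum likelihood.

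We prove that the margin adjustment is calibrated and efficient, jointly with the DAG parameters, even when there are exponentially many edges and unknown functions. The main obstacle is that the rank likelihood does not factorize over the graph, so errors could accumulate across nodes. We show that every latent column stays close to the true one simultaneously. The proof combines the maximal-correlation inequality of Gebelein (1941) with the hole-filling iteration of Widman (1971). The limit law then follows from a change of variables in the style of Castillo and Rousseau (2015), applied here to the latent data. Table 1 summarizes the closest work.

**Table 1.** Position relative to earlier work.

| Work | Setting | Result on margins or effects |
|---|---|---|
| Chen et al. (2006) | fixed $p$ | efficient frequentist margins |
| Hoff et al. (2014) | fixed $p$ | copula parameter only |
| Feldman and Kowal (2024) | fixed $p$ | posterior consistency for margins |
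| Nazari and Arashi (2026a) | growing $p$, known order, few edges | parametric BvM for latent effects |
| Nazari and Arashi (2026b) | growing $p$, known order | plug-in margins, graph selection |
| **This paper** | $p\gg n$, unknown order | efficient BvM for margins and observed-scale effects |

**Organization.** Section 2 fixes notation and the causal target. Sections 3 and 4 define the prior and the posterior. Section 5 states the results, and Section 6 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

We observe independent copies $X_1,\dots,X_n$ of a $p$-vector, with $Z^0_i=f_0(X_i)\sim\mathcal N_p(0,\Sigma_0)$. Each coordinate map $f_{0j}$ is an increasing bijection from an open interval onto $\mathbb R$. The correlation matrix $\Sigma_0=(\rho_{jk})$ has inverse $\Omega_0=(\omega_{jk})$ and is Markov to a DAG $\mathcal D_0$ with $s_0$ edges. We write $[\mathcal D_0]$ for the Markov equivalence class of $\mathcal D_0$ and $\mathrm{dist}$ for distance in its skeleton. In any DAG, $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$.

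Put
$$L=\log(np),\qquad \epsilon_n=\sqrt{L/n},\qquad M=\sqrt{L\log n}.$$
Let $\|v\|_n^2=n^{-1}\sum_iv_i^2$, and let $[z]_M$ be $z$ clipped to $[-M,M]$. For a matrix $A$, let $\sigma^2_{j|S}(A)=A_{jj}-A_{jS}A_{SS}^{-1}A_{Sj}$. Subscripts $i$ index rows of a data matrix, and $j,k,l$ index columns. The symbol $P_n$ averages over rows, by default those of $Z^0$. The symbol $P$ is expectation under $\mathcal N_p(0,\Sigma_0)$, and $\mathbb G_n=\sqrt n(P_n-P)$.

Let $\|\cdot\|_2$ be the norm of $L^2(\phi)$, where $\phi$ is the standard normal density, and let $H_m$ be the orthonormal Hermite polynomials. The Mehler operator $U_\rho u(z)=\mathbb E\,u(\rho z+\sqrt{1-\rho^2}\,\xi)$, with $\xi$ standard normal, satisfies $U_\rho H_m=\rho^mH_m$.

**The causal target.** Fix a causal DAG $\mathcal D$ and nodes $u\ne v$. The latent total effect $\theta$ is the coefficient of $Z_u$ in the regression of $Z_v$ on $Z_{\mathrm{fa}(u)}$. Under $\mathrm{do}(Z_u=z)$, the response is distributed as $Z_v+\theta(z-Z_u)$. Hence
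$$\psi_{\mathcal D}(x,x'):=\Pr\{X_v\le x'\mid \mathrm{do}(X_u=x)\}=\Phi\Big(\frac{f_v(x')-\theta f_u(x)}{\varsigma}\Big),\qquad \varsigma^2=\mathrm{Var}(Z_v-\theta Z_u).\tag{1}$$

**Scores.** Perturb $\Omega_0$ in a direction $B$ tangent to the precision matrices Markov to $\mathcal D_0$, or perturb each $f_{0j}$ in the direction $h_j\circ f_{0j}$. With $h(z)=(h_j(z_j))_j$, the scores are
$$\ell_B(z)=\tfrac12\mathrm{tr}(B\Sigma_0)-\tfrac12z^\top Bz,\qquad \ell_h(z)=\sum_jh_j'(z_j)-h(z)^\top\Omega_0z .$$
Let $h_{(m)}\in\mathbb R^p$ collect the $m$th Hermite coefficients of the $h_j$. Gaussian integration by parts gives
$$I(h,g):=P\ell_h\ell_g=\sum_jPh_j'g_j'+Ph^\top\Omega_0g=\sum_{m\ge0}h_{(m)}^\top J_m\,g_{(m)},\qquad J_m=mI_p+(\omega_{jk}\rho_{jk}^m)_{j,k},\tag{2}$$
$$P\ell_h\ell_B=Ph^\top BZ=\sum_kh_{(1),k}\,(B\Sigma_0)_{kk}.\tag{3}$$
Here $J_0=\Omega_0$, and we abbreviate $I(h,h)$ to $I(h)$.

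The closed span of the scores is the tangent space. The *efficient influence function* of a parameter is the element of this space whose inner product with each score is the corresponding derivative of the parameter. Its variance is the semiparametric efficiency bound (van der Vaart, 1998, Chapter 25).

## 3 The model

Given $\mathcal D$, the latent variables satisfy $Z_j=\beta_j^\top Z_{\mathrm{pa}(j)}+\mathcal N(0,D_j)$. Their covariance matrix is $\Sigma$ and their correlation matrix is $\Gamma$. For fixed $\alpha>0$ we use the conjugate prior of Geiger and Heckerman (2002). Independently over $j$,
$$D_j\sim\mathrm{IG}\big(\tfrac12(\alpha+|\mathrm{pa}(j)|),\tfrac12\big),\qquad \beta_j\mid D_j\sim\mathcal N(0,D_jI).$$
Markov equivalent DAGs then induce the same prior on $\Sigma$.

The graph prior $\pi$ is supported on all DAGs of maximum degree at most $d$, in any ordering. As in Zhou and Chang (2023), it is specified on equivalence classes. A class with $s$ edges has mass proportional to $(np)^{-c_\pi s}$, where $c_\pi\ge2$, and this mass is shared equally among its members.

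## 4 Rank likelihood and the posterior of the margins

Let $R$ be the columnwise ranks, and let $\Lambda(R)$ be the cone of $n\times p$ matrices with those ranks. Write a latent column as $Z_j=\bar Z_j\mathbf 1+\kappa_j^{-1/2}y_j$, where $y_j$ is centred and $\|y_j\|_n=1$. The posterior is
$$\Pi(\mathcal D,\beta,D,Z\mid X)\propto\pi(\mathcal D)\,\pi(\beta,D\mid\mathcal D)\,\mathbf 1\{Z\in\Lambda(R)\}\prod_i\phi_\Sigma(Z_i)\prod_jw(y_j).\tag{4}$$
The *exact* rank likelihood has $w\equiv1$. The *tapered* one has
$$w(y)=\{1-\tau(y)\log n\}_+^n,\qquad \tau(y)=n^{-1}\sum_i(y_i^2-M^2)_+ .$$
The taper equals one unless a standardized latent value exceeds $M$, an event whose probability tends to zero uniformly in $\Sigma$. In a sampler, it adds a Metropolis factor to the usual truncated-normal update.

Let $W_{ij}=Z_{ij}/\sqrt{\Sigma_{jj}}$. Following Feldman and Kowal (2024), each draw defines
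$$f_j(x)=\max\{W_{ij}:X_{ij}\le x\},\tag{5}$$
with $f_j(x)=\min_iW_{ij}$ if the set is empty. Substituting (5) and $\Gamma$ into (1) gives a draw of the interventional distribution.

Let $\hat\Gamma=n^{-1}y^\top y$ and $\tilde\Gamma=\hat\Gamma+\mathrm{diag}(\kappa)/n$. Let $\mu_j$ be the uniform law on standardized vectors having the ranks of column $j$.

**Proposition 4.1 (Local DAG score).** *With respect to $\bigotimes_j\mu_j(dy_j)\,d\kappa_j$, the posterior density of $(\mathcal D,y,\kappa)$ is proportional to*
$$\pi(\mathcal D)\prod_jw(y_j)\,\kappa_j^{(\alpha+\deg j)/2-1}\exp\{\Xi(\mathrm{fa}(j))-\Xi(\mathrm{pa}(j))\}.\tag{6}$$
*Here $\Xi(S)=\gamma_{n,|S|}-\frac12(n+\alpha+|S|-2)\log\det\tilde\Gamma_{SS}$, and the constants $\gamma_{n,q}$ are $O(\log n)$ for $q\le d+1$.*

## 5 Theoretical properties

### 5.1 Assumptions

The truth may vary with $n$. The constants below do not.

**Assumption 1.** *Bounded spectrum.* The eigenvalues of $\Sigma_0$ lie in $[\nu,1/\nu]$ for some $\nu\in(0,1)$.

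**Assumption 2.** *Graph geometry.* The DAG $\mathcal D_0$ has maximum degree at most $d$, and $|\{k:\mathrm{dist}(j,k)\le r\}|\le K(1+r)^K$ for all $j$ and $r$.

**Assumption 3.** *Dimension.* We have $\log p\le n^{1/7}$, and one of the following holds.

- (E) The likelihood is exact, and $s_0L\le n^{1/2-\delta}$ for some $\delta>0$.
- (T) The likelihood is tapered, and $s_0$ is unrestricted.

**Assumption 4.** *Signal strength.* Let $S\not\ni j,k$ with $|S|\le d$. The partial correlation satisfies $\rho_{jk|S}^2\ge c_\beta L/n$ in each of these cases:

- $j$ and $k$ are adjacent in $\mathcal D_0$;
- $j-l-k$ is an unshielded collider and $l\in S$;
- $j-l-k$ is an unshielded non-collider and $l\notin S$.

Assumption 2 includes chains, banded graphs and lattices. Its growth condition concerns only the true graph. Assumption 4 is a form of restricted strong faithfulness (Uhler et al., 2013). A directed chain with edge correlations bounded away from $0$ and $\pm1$ satisfies Assumptions 1, 2 and 4 with $s_0=p-1$. No moment or differentiability condition is placed on the margins.

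### 5.2 Main results

Put $\eta=M^2n^{-2/3}$ in case (T), and $\eta=M^2n^{-2/3}+s_0L/n$ in case (E). In both cases $\epsilon_n^2\le\eta\le n^{-1/2-\delta'}$ for some $\delta'>0$ and all large $n$. Let $\hat\Gamma^0$ be the sample correlation matrix of the unobserved $Z^0$.

The first result says that the posterior reproduces every entry of $\hat\Gamma^0$ with error $o(n^{-1/2})$.

**Theorem 5.1 (Uniform recovery of the latent data).** *Under Assumptions 1–3 there is a constant $C$ such that*
$$\Pi\Big(\max_j\|y_j-Z_j^0\|_n^2\le C\eta,\ \ \|\tilde\Gamma-\hat\Gamma^0\|_{\max}\le C\eta\ \Big|\ X\Big)\xrightarrow{P_0}1 .$$

This reduces graph selection to a Gaussian calculation.

**Theorem 5.2 (Order-free selection).** *Under Assumptions 1–4, if $c_\pi$ is large enough and $c_\beta$ is large enough given $c_\pi$, then $\Pi(\mathcal D\in[\mathcal D_0]\mid X)\xrightarrow{P_0}1$.*

For the main theorem, fix $T<\infty$. Let $\vartheta$ be a vector of fixed length whose coordinates are correlations $\Gamma_{jk}$ or values $f_j(x)$ with $|f_{0j}(x)|\le T$. The nodes and points may depend on $n$. Let $\tilde\vartheta$ be its efficient influence function in the model with $[\mathcal D_0]$ known and all margins unknown. Set
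$$V_n=P\tilde\vartheta\tilde\vartheta^\top,\qquad \hat\vartheta_n=\vartheta_0+P_n\tilde\vartheta .$$

**Theorem 5.3 (Joint semiparametric Bernstein–von Mises).** *Under the conditions of Theorem 5.2, $\tilde\vartheta$ exists and $V_n$ is bounded. In the bounded-Lipschitz metric,*
$$d_{BL}\big(\Pi(\sqrt n(\vartheta-\hat\vartheta_n)\in\cdot\mid X),\,\mathcal N(0,V_n)\big)\xrightarrow{P_0}0,\qquad d_{BL}\big(P_0(\sqrt n(\hat\vartheta_n-\vartheta_0)\in\cdot),\,\mathcal N(0,V_n)\big)\to0 .$$
*For each $j$, the process $\zeta_j(t)=\sqrt n\{f_j(f_{0j}^{-1}(t))-t\}$, $|t|\le T$, is asymptotically equicontinuous under the joint law of the data and a posterior draw. The same statements hold conditionally on any $\mathcal D\in[\mathcal D_0]$.*

**Corollary 5.4 (Frequentist coverage).** *Under the same conditions, condition on $\mathcal D\in[\mathcal D_0]$ and consider $\psi_{\mathcal D}$ on the set $\{|f_{0u}(x)|\le T,\ |f_{0v}(x')|\le T\}$.*

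1. *The pointwise posterior median is an efficient estimator.*
2. *Equal-tailed credible intervals have asymptotically nominal coverage.*
3. *So do sup-norm credible bands centred at the median.*

*If $\mathrm{pa}(u)$ is the same throughout $[\mathcal D_0]$, no conditioning is needed. In general the posterior is asymptotically the equally weighted mixture of these conditional posteriors.*

The next result gives the cost of not knowing the margins.

**Proposition 5.5 (The efficiency bound).** *Let $s=f_{0u}(x)$, $t=f_{0v}(x')$ and*
$$c_m=\varsigma^{-1}\phi\big((t-\theta s)/\varsigma\big)\{H_m(t)\mathbf e_v-\theta H_m(s)\mathbf e_u\}.$$
*The efficiency bound for $\psi_{\mathcal D}(x,x')$ is*
$$V^{\rm G}+\sum_{m\ge2}c_m^\top J_m^{-1}c_m,\tag{7}$$
*where $V^{\rm G}$ is the parametric bound when each $f_j$ is known up to an affine map.*

**Remark 5.6.** For a function of $\Gamma$ alone, the series is absent. Thus the Gaussian variance that Nazari and Arashi (2026a) attach to an identifiable latent effect is the semiparametric bound, in agreement with Hoff et al. (2014) for fixed $p$. Theorem 5.3 shows that a rank posterior attains it when $p\gg n$.

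**Remark 5.7 (Comparison with empirical margins).** The estimator $\Phi^{-1}\circ\hat F_j$ has influence function
$$\frac{\mathbf 1\{z_j\le t\}-\Phi(t)}{\phi(t)}=-\sum_{m\ge0}\frac{H_m(t)H_{m+1}(z_j)}{\sqrt{m+1}}.$$
Plugging it into (1) therefore replaces $J_m^{-1}$ in the series by $(\rho_{jk}^{m+1})_{j,k}/(m+1)$.

The ratio of the two series can be arbitrarily large. Take $Z_3=a(Z_1+Z_2)+\sigma\varepsilon$ with independent standard normal inputs and $2a^2+\sigma^2=1$, and let $u=1$, $v=3$. For $m\ge2$, the matrix $(\rho_{jk}^m)$ has eigenvalues at least $1-2^{-1/2}$. Also $\Omega_0\succeq\sigma^{-2}bb^\top$ with $b=(-a,-a,1)^\top$. Hence $J_m\succeq(m+c\sigma^{-2})I$ for small $\sigma$. As $\sigma\to0$, the series in (7) vanishes, whereas the plug-in series stays bounded away from zero. The posterior learns the shape of each margin from the other variables.

## 6 Discussion

The latent draws of a rank-likelihood sampler suffice for efficient causal inference on the observed scale. No sieve, bandwidth or prior on the margins is required. For the conjugate prior and the graphs of Assumption 2, this answers the semiparametric and order-free questions of Nazari and Arashi (2026a).

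Several questions remain open.

- We do not treat their horseshoe prior. The proofs use conjugacy and equality of priors across equivalent DAGs.
- We do not know whether the taper can be removed beyond case (E).
- Hubs, exponentially growing graphs and tied observations are not covered.
- Coverage relies on Assumption 4 and is confined to non-extreme quantiles. Interventional means of heavy-tailed responses need a separate analysis.

## Appendix A: Proofs

Constants $C,c>0$ may change from line to line, and $n$ is taken large. For statements involving posterior draws, probabilities and $o_P(1)$ refer to the joint law of the data and the draw.

### A.1 Proof of Proposition 4.1

Given the parameters, $\bar Z\sim\mathcal N(0,\Sigma/n)$ is independent of the centred matrix. It enters neither $\Lambda(R)$ nor $w$, so it integrates out. The centred matrix has the likelihood of $N=n-1$ observations. Its cross-product matrix plus the identity equals $n\,\mathrm{diag}(\kappa)^{-1/2}\tilde\Gamma\,\mathrm{diag}(\kappa)^{-1/2}$.

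With $S=\mathrm{pa}(j)$ and $q=|S|$, the normal–inverse-gamma integral at node $j$ is therefore
$$c_{n,q}\prod_{k\in S}\kappa_k^{1/2}\,(\det\tilde\Gamma_{SS})^{-1/2}\{\sigma^2_{j|S}(\tilde\Gamma)/\kappa_j\}^{-(N+\alpha+q)/2},$$
where $\log(c_{n,q}/c_{n,0})=O(\log n)$. Polar coordinates contribute $\kappa_j^{-N/2-1}$. Since $\det\tilde\Gamma_{\mathrm{fa}(j),\mathrm{fa}(j)}=\sigma^2_{j|S}(\tilde\Gamma)\det\tilde\Gamma_{SS}$, formula (6) follows. ∎

The same calculation gives the conditional law of the regression parameters $(\tilde\beta_j,\tilde D_j)$ of the rescaled variables $\kappa_j^{1/2}Z_j$. Given $(\mathcal D,y,\kappa)$, they are independent over $j$, with
$$\tilde D_j^{-1}\sim\frac{\chi^2_{N+\alpha+q}}{n\sigma^2_{j|S}(\tilde\Gamma)},\qquad \tilde\beta_j\mid\tilde D_j\sim\mathcal N\big(\tilde\Gamma_{SS}^{-1}\tilde\Gamma_{Sj},\ \tilde D_j\tilde\Gamma_{SS}^{-1}/n\big).\tag{8}$$

### A.2 Lemmas for Theorem 5.1

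By the Schur product theorem, $J_m$ has spectrum in $[m+\nu,m+1/\nu]$. Its entries vanish beyond distance two. Expanding $J_m^{-1}$ in a Neumann series, in the spirit of Demko et al. (1984), gives
$$|(J_m^{-1})_{jk}|\le\frac{C\gamma^{\mathrm{dist}(j,k)}}{m+1},\qquad |\rho_{jk}|\le C\gamma^{\mathrm{dist}(j,k)},\qquad\gamma=\sqrt{1-\nu^2}.\tag{9}$$
The second bound is the case $m=0$. By Assumption 2, these bounds are summable in $k$, uniformly in $j$.

Let $\|a\|_V$ be the supremum norm of a function plus its total variation. Write $e_j=\|y_j-Z_j^0\|_n^2$ and $\tau_j=\tau(y_j)$.

**Lemma A.1 (A good event).** *With $P_0$-probability tending to one, the following hold for all $j,k$, including $j=k$.*

*(a) $\max_i|Z^0_{ij}|\le M/4$, and all empirical first and second moments of $Z^0$ are within $C\epsilon_n$ of their means.*

*(b) For all $\lambda\in(0,1]$ and all $a,b$ with $\|a\|_V,\|b\|_V\le M$,*
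$$|(P_n-P)\,a(Z_j)b(Z_k)|\le\lambda\|a\|_2^2+C\eta/\lambda .$$

*(c) $\int e^{ne_j/64}\,d\mu_j\le e^{CL}$ and $\mu_j(e_j\le\eta,\ \tau_j=0)\ge1/2$.*

*Proof.* Part (a) follows from Gaussian and Bernstein tail bounds.

For (b), divide $a$ and $b$ by $M$. Bounded monotone functions have $L^2$ bracketing entropy at most $C/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same therefore holds for the products $a(Z_j)b(Z_k)$. For $\sigma\ge n^{-1/3}$, their Lemma 3.4.2 bounds the expected supremum of $|P_n-P|$ over $\|a\|_2\le\sigma$ by $C\sqrt{\sigma/n}$. By Talagrand's inequality, with probability at least $1-(np)^{-3}$ this supremum is at most
$$C(\sqrt{\sigma/n}+\sigma\epsilon_n+\epsilon_n^2)\le\lambda\sigma^2/4+Cn^{-2/3}/\lambda .$$
Take a union bound over $j,k$ and dyadic $\sigma$, and multiply by $M^2$.

For (c), let $\mathsf d(v)$ be the quadratic Wasserstein distance from the empirical law of $v$ to $\mathcal N(0,1)$. For $\xi\sim\mathcal N(0,I_n)$, we have $\mathbb E\,n\mathsf d(\xi)^2\le C\log\log n$ (Bobkov and Ledoux, 2019). The function $\sqrt n\,\mathsf d$ is 1-Lipschitz. If $y$ is $\xi$ standardized, then $\|y-\xi\|_n^2=\bar\xi^2+(\mathrm{sd}(\xi)-1)^2\le\mathsf d(\xi)^2$, so $\mathsf d(y)\le2\mathsf d(\xi)$. Gaussian concentration yields
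$$\mathbb E\,e^{n\mathsf d(y)^2/32}\le\mathbb E\,e^{n\mathsf d(\xi)^2/8}\le n^C.\tag{10}$$
In particular, $\max_j\mathsf d(Z_j^0)^2\le CL/n$ with probability tending to one. Since $y_j$ and $Z_j^0$ are ordered alike,
$$e_j\le2\mathsf d(y_j)^2+CL/n.\tag{11}$$
The law $\mu_j$ is that of $y$ rearranged in the observed order. So (c) follows from (10), (11), Markov's inequality and the Gaussian tail bound. ∎

We work on this event from now on. On it, $e_j\le5$ and $\tau_j\le4e_j$.

**Lemma A.2 (Monotone distortions).** *Suppose $\max_j\tau_j\le1/\log n$. There is a correlation matrix $Q$, with $Q_{jk}$ depending on $y$ only through $(y_j,y_k)$, such that:*

*(a) $Q\succeq\nu I$, $|Q_{jk}|\le|\rho_{jk}|$, and $\sigma^2_{j|S}(Q)\ge\sigma^2_{j|S}(\Sigma_0)$ for every $S\not\ni j$;*

*(b) $|Q_{jk}-\rho_{jk}|\le C(e_j+e_k+\eta)$;*

*(c) for all $\lambda\in(0,1]$,*
$$|\hat\Gamma_{jk}-\hat\Gamma^0_{jk}-(Q_{jk}-\rho_{jk})|\le C\{\lambda(e_j+e_k)+\tau_j+\tau_k+\eta/\lambda\}.$$

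*In particular, principal submatrices of $\hat\Gamma$ of order at most $d+1$ have eigenvalues at least $\nu/2$.*

*Proof.* Let $g_j$ interpolate the points $(Z^0_{ij},[y_{ij}]_M)$ linearly and be constant outside their range. It is nondecreasing. Put $\delta_j=g_j-[\cdot]_M$, so that $\|\delta_j\|_V\le CM$ and $P_n\delta_j^2\le e_j$. Lemma A.1(b) gives
$$\|\delta_j\|_2^2\le2e_j+C\eta.\tag{12}$$

Let $\mathfrak m(z)=(z_j,z_k,z_j^2,z_k^2,z_jz_k)$. Clipping $y$ changes $P_n\mathfrak m(y)$ by $O(\tau_j+\tau_k)$, because
$$|ab-[a]_M[b]_M|\le(a^2-M^2)_++(b^2-M^2)_+ .$$
Each coordinate of $\mathfrak m(g(z))-\mathfrak m([z]_M)$ is a sum of products having $\delta_j$ or $\delta_k$ as a factor. Hence Lemma A.1(b) gives
$$P_n\mathfrak m(y)=P\mathfrak m(g)+(P_n-P)\mathfrak m+O\{\lambda(e_j+e_k)+\tau_j+\tau_k+\eta/\lambda\}.$$
A small fixed $\lambda$ shows that $\mathrm{Var}\,g_j(Z_j)\in[1/2,2]$.

Define $Q$ as the correlation matrix of $(g_j(Z_j))_j$. Correlation is a smooth function of the five moments on the region at hand. Adding $(P_n-P)\mathfrak m=O(\epsilon_n)$ therefore changes its values at $P\mathfrak m(g)$ and at $P\mathfrak m$ by amounts that differ by $O(\epsilon_n\sqrt{e_j+e_k+\eta})$. This proves (c).

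Let $a_{jm}$, $m\ge1$, be the Hermite coefficients of the standardized $g_j$. Then
$$\sum_ma_{jm}^2=1,\qquad Q_{jk}=\sum_ma_{jm}a_{km}\rho_{jk}^m .$$
The first two claims in (a) follow from the Schur product theorem and Cauchy–Schwarz. If $r^2=1-\sigma^2_{j|S}(\Sigma_0)$, the best predictor of the standardized $g_j(Z_j)$ from $Z_S$ has mean squared error $\sum_ma_{jm}^2(1-r^{2m})\ge1-r^2$. This proves the third claim.

By (12), both $1-a_{j1}$ and $\sum_{m\ge2}a_{jm}^2$ are $O(e_j+\eta)$, which gives (b). The last assertion follows from (a) and (c) with $\lambda$ small. ∎

**Lemma A.3 (Scales).** *Given $\mathcal D$ and $y$ with $\max_j\tau_j\le1/\log n$, all the $\kappa_j$ lie in $[(np)^{-C},CL]$ with conditional probability at least $1-1/n$.*

*Proof.* Condition also on the other scales, and let $a=(\alpha+\deg j)/2$. In (6), the exponential factors of the children of $j$ decrease in $\kappa_j$. The factor of $j$ is proportional to $(\sigma^2+\kappa_j/n)^{-(N+\alpha+q)/2}$ for some $\sigma^2\in[\nu/2,1]$. So $\kappa_j$ is stochastically smaller than a variable with density proportional to $\kappa^{a-1}(1+\kappa/n)^{-N/2}$. That variable exceeds $CL$ with probability at most $(np)^{-2}$.

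On $[0,1]$, the exponential factors have bounded logarithmic derivatives, by Lemma A.2. Hence $\Pr(\kappa_j\le t)\le Ct^{\alpha/2}$. A union bound completes the proof. ∎

### A.3 Detailed proof of Theorem 5.1

By Lemmas A.2 and A.3, it suffices to show that $\max_je_j\le C\eta$.

**Case (E).** Isolated nodes have no parameters that affect the ranks. Restrict the parameters at the other nodes of $\mathcal D_0$ to lie within $n^{-2}$ of the truth. On this set, the law of $R$ is uniformly within $o(1)$ of its true law in total variation, by Pinsker's inequality.

The set has conditional prior mass at least $e^{-Cs_0L}$. The class $[\mathcal D_0]$ has prior mass at least $e^{-1}(np)^{-c_\pi s_0}$. Hence the prior predictive law $\mathsf m$ satisfies $\mathsf m(R)\ge e^{-C(s_0+1)L}P_0(R)$ on an event $F$ with $P_0(F)\to1$.

For $A=\{\max_j\mathsf d(y_j)^2>C'(s_0+1)L/n\}$, it follows that
$$\mathbb E_0[\Pi(A\mid X)\mathbf 1_F]\le e^{C(s_0+1)L}\,\mathsf m(A).$$
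Under every parameter value, each $y_j$ is a standardized normal sample. By (10), the right side tends to zero for large $C'$. Now apply (11).

**Case (T).** Condition on an arbitrary $\mathcal D$ and on $\kappa\in(0,CL]^p$. For $A\subset\{1,\dots,p\}$, define the energies
$$E_j=e_j+\tau_j\log n,\qquad E(A)=\sum_{j\in A}E_j,\qquad E^*=\max_jE_j .$$
Let $r_0$ be a large fixed integer, chosen in Step 3, and let $\lambda=\gamma^{r_0}$. The constants below do not depend on $r_0$.

*Step 1: Each factor is nearly local.* Put $F_j=\log\sigma^2_{j|\mathrm{pa}(j)}$. By (6), the density of $y$ is proportional to $\prod_jw(y_j)e^{-nV_j/2}$, where $V_j$ depends only on $y_{\mathrm{fa}(j)}$ and
$$V_j=F_j(\hat\Gamma)-F_j(\hat\Gamma^0)+O(L/n).$$
For large $n$ we have $\epsilon_n\le\lambda$ and $\tau_k\le\lambda E_k$. Smoothness of $F_j$ and Lemma A.2 then give
$$V_j=F_j(Q)-F_j(\Sigma_0)+O\{\lambda E(\mathrm{fa}(j))+\eta/\lambda\}.$$

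The parents of $j$ in $\mathcal D$ may be far from $j$ in the true graph. There are at most $d$ of them, so for some $r\in\{0,\dots,d\}$ none lies at a distance in $(rr_0,(r+1)r_0]$ from $j$. Let $S_j$ consist of the parents within distance $rr_0$, and let $N_j=S_j\cup\{j\}$. By (9) and Lemma A.2(a), the blocks of $\Sigma_0$ and $Q$ between $N_j$ and $\mathrm{fa}(j)\setminus N_j$ are $O(\lambda)$.

The smooth function $F_j-\log\sigma^2_{j|S_j}$ is nonpositive, and it vanishes when that block vanishes. So its gradient also vanishes there, and is $O(\lambda)$ on the segment from $\Sigma_0$ to $Q$. Put $u_j=\log\{\sigma^2_{j|S_j}(Q)/\sigma^2_{j|S_j}(\Sigma_0)\}$, which depends only on $y_{N_j}$. Lemma A.2(a,b) now gives
$$|V_j-u_j|\le C\{\lambda E(\mathrm{fa}(j))+\eta/\lambda\},\qquad 0\le u_j\le C\{E(N_j)+\eta\}.\tag{13}$$

*Step 2: The energy in a set is controlled by its boundary.* Fix a nonempty set $A$ and condition on $y_{A^c}$. Let $A^+$ be the $2dr_0$-neighbourhood of $A$, and let $b=\lambda\max_{k\notin A}E_k+\eta/\lambda$, with an empty maximum equal to zero.

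Only the factors indexed by $\mathcal J=\{j:\mathrm{fa}(j)\cap A\ne\emptyset\}$ vary. Each node belongs to at most $d+1$ families, so $|\mathcal J|\le(d+1)|A|$. Let $u_*$ be the sum of $u_j$ over those $j\in\mathcal J$ with $N_j\cap A=\emptyset$. It does not depend on $y_A$. For the remaining $j\in\mathcal J$ we have $N_j\subset A^+$. By (13),
$$\sum_{j\in\mathcal J}V_j\ge u_*-C\lambda E(A)-C|A|b$$
everywhere. On the set where $e_k\le\eta$ and $\tau_k=0$ for all $k\in A$,
$$\sum_{j\in\mathcal J}V_j\le u_*+CE(A^+\setminus A)+C|A|b .$$

By Lemma A.1(c), the latter set has reference measure at least $2^{-|A|}$. Since $w\le e^{-n\tau\log n}$, the same lemma gives $\int w\,e^{nE_k/64}d\mu_k\le e^{CL}$. Use the first inequality in the numerator of the conditional expectation and the second in its denominator. The term $u_*$ cancels, and for small $\lambda$,
$$\mathbb E\big[e^{nE(A)/128}\mid y_{A^c}\big]\le\exp\{Cn\,(E(A^+\setminus A)+|A|b)\}.$$
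By Markov's inequality, with probability at least $1-e^{-n\eta}$,
$$E(A)\le C_1\{E(A^+\setminus A)+|A|(\lambda E^*+\eta/\lambda)\}.\tag{14}$$

*Step 3: Iteration.* There are at most $p^2$ distinct balls, and $p^2e^{-n\eta}\to0$. So (14) holds for all balls simultaneously with probability tending to one.

Let $A_r$ be the ball of radius $2dr_0r$ about $j$. Adding $C_1E(A_r)$ to both sides of (14) gives
$$E(A_r)\le\frac{C_1}{1+C_1}E(A_{r+1})+|A_r|(\lambda E^*+\eta/\lambda).$$
The sequence $E(A_r)$ is bounded in $r$. Iterating and using Assumption 2,
$$E_j\le Cr_0^K(\lambda E^*+\eta/\lambda).$$
Choose $r_0$ so large that $Cr_0^K\gamma^{r_0}\le1/2$, and maximize over $j$. This gives $E^*=O(\eta)$, uniformly in the conditioning. ∎

### A.4 Detailed proof of Theorem 5.2

Condition on $(y,\kappa)$ satisfying Theorem 5.1 and Lemma A.3. Since $\eta=o(\epsilon_n)$, we have $\|\tilde\Gamma-\Sigma_0\|_{\max}\le C\epsilon_n$. The constants in this proof do not depend on $c_\pi$ or $c_\beta$.

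Suppose $\mathcal D$ omits $a$ true adjacencies and adds $b$ false ones. Suppose also that it has the wrong collider status at $v$ triples that are unshielded in both graphs. Put $\Delta=a+b+v$, which is zero exactly on $[\mathcal D_0]$. These discrepancies determine the class, apart from the status of $O(a+b)$ further triples. So at most $(Cp^3)^\Delta$ classes have a given $\Delta$.

*Step 1: Cancellation.* For any set function $\Xi$ with Möbius transform $\hat\Xi$,
$$\sum_j\{\Xi(\mathrm{fa}(j))-\Xi(\mathrm{pa}(j))\}=\sum_Sc_{\mathcal D}(S)\hat\Xi(S).$$
Here $c_{\mathcal D}(S)$ indicates that $j\in S\subset\mathrm{fa}(j)$ for some $j$, which is then unique. This is the characteristic imset of Studený et al. (2010).

It depends only on the skeleton and v-structures within $S$. Indeed, suppose $j\in S\subset\mathrm{fa}(j)$ in one DAG. Let $l$ be the last node of $S$ in a second DAG with the same skeleton and v-structures on $S$. If $l$ were not adjacent to some $k\in S$, then $k\to j\leftarrow l$ would be a v-structure in both, contradicting the choice of $l$. Thus $S\subset\mathrm{fa}(l)$ in the second DAG.

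Consequently $c_{\mathcal D}$ and $c_{\mathcal D_0}$ differ on at most $C\Delta$ sets, each of size at most $d+1$.

*Step 2: The fit.* Let $F_{\mathcal D}=\sum_j\log\sigma^2_{j|\mathrm{pa}(j)}$ and $\mathcal K=F_{\mathcal D}(\Sigma_0)-\log\det\Sigma_0$. The gradient of $F_{\mathcal D}$ at $\Sigma_0$ is the precision matrix $\Omega_{\mathcal D}$ built from the population regressions in $\mathcal D$. It has bounded norm, so
$$\mathcal K=\mathrm{tr}(\Omega_{\mathcal D}\Sigma_0)-p-\log\det(\Omega_{\mathcal D}\Sigma_0)\ge c\|\Omega_{\mathcal D}-\Omega_0\|_F^2 .$$
By Step 1, $F_{\mathcal D}-F_{\mathcal D_0}$ is a signed sum of at most $C\Delta$ log-determinants of bounded order. In particular, its gradient $\Omega_{\mathcal D}-\Omega_0$ has at most $C\Delta$ nonzero entries. Taylor's theorem gives
$$(F_{\mathcal D}-F_{\mathcal D_0})(\tilde\Gamma)\ge\mathcal K-C\epsilon_n\sqrt{\Delta\mathcal K}-C\Delta\epsilon_n^2\ge\mathcal K/2-C\Delta\epsilon_n^2 .$$

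*Step 3: The signal.* Factor $\det\Sigma_0$ along a topological order $\prec$ of $\mathcal D$. This gives
$$\mathcal K\ge\sum_j\max_{k\prec j,\ k\notin\mathrm{pa}(j)}\rho^2_{jk|\mathrm{pa}(j)}.$$
Assumption 4 applies to each omitted adjacency. It also applies to each wrong triple $k-l-j$ with $k\prec j$, because $l\in\mathrm{pa}(j)$ exactly when $l$ is a non-collider in $\mathcal D$. Each node accounts for at most $d+d^2$ such discrepancies. Hence $n\mathcal K\ge c\,c_\beta L(a+v)$.

By Step 1 and Lemma A.3, the remaining likelihood terms in (6) contribute $O(\Delta L)$. The log odds of $[\mathcal D]$ against $[\mathcal D_0]$ are thus at most
$$-c\,c_\beta L(a+v)+C\Delta L-c_\pi L(b-a)\le-4L\Delta$$
for the stated choice of constants. Finally, $\sum_{\Delta\ge1}(Cp^3e^{-4L})^\Delta\to0$. ∎

### A.5 Lemmas for Theorem 5.3

Throughout, $t$ ranges over a fixed compact interval. Let $\|u\|_*=\sup_ze^{-|z|}|u(z)|$. At a kink we use the left derivative. Define
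$$(\mathcal Ah)_k(z)=zh_k(z)-h_k'(z)+\int_0^z\Big(\sum_l\omega_{kl}U_{\rho_{kl}}h_l-h_k\Big).$$

**Lemma A.4 (Least favourable directions).** *Define $h=h^{j,t}$ by $h_{(m)}=H_m(t)J_m^{-1}\mathbf e_j$. Then:*

*(a) $I(h,g)=g_j(t)$ whenever $I(g)<\infty$, and $I(h^{j,t}-h^{j,s})\le C|t-s|$;*

*(b) $\sum_k(\|h_k\|_*+\|h_k'\|_*)\le C$;*

*(c) $(\mathcal Ah)_k(z)=a_k-\mathbf 1\{k=j,\ z\le t\}/\phi(t)$ for constants $a_k$ with $\sum_k|a_k|\le C$.*

*Proof.* The function
$$h^\circ(z)=\frac{\Phi(z\wedge t)\{1-\Phi(z\vee t)\}}{\phi(z)\phi(t)}$$
is bounded and Lipschitz. It solves $-u''+zu'+u=\delta_t/\phi(t)$, where $\delta_t$ is the point mass. So its Hermite coefficients are $H_m(t)/(m+1)$, and it reproduces evaluation at $t$ for the norm $(\|u'\|_2^2+\|u\|_2^2)^{1/2}$. In particular, $\sum_m\{H_m(t)-H_m(s)\}^2/(m+1)\le C|t-s|$. Since $J_m\asymp(m+1)I$, part (a) follows from (2).

For (b), work in the Banach space of continuous functions with finite $\|\cdot\|_*$. Mehler's formula gives
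$$|U_\rho u(z)|\le Ce^{|\rho z|}\|u\|_*,\qquad \|(U_\rho u)'\|_*\le C(1-\rho^2)^{-1/2}\|u\|_* .$$
For $|\rho|\le1-\nu$, the operator $U_\rho$ is therefore compact, by Arzelà–Ascoli. Using the first bound for large $|z|$ and Cauchy–Schwarz for bounded $z$, we also get
$$\|U_\rho u\|_*\le\varepsilon\|u\|_*+C_\varepsilon\|u\|_2\qquad\text{for every }\varepsilon>0.\tag{15}$$

Put $\mathcal R_k=\int_0^1\rho^{\omega_{kk}-1}U_\rho\,d\rho$, which multiplies $H_m$ by $1/(m+\omega_{kk})$. Since $\omega_{kk}\ge1$, we have $\|\mathcal R_ku\|_*+\|(\mathcal R_ku)'\|_*\le C\|u\|_*$. Consider the system
$$h_k+\mathcal R_k\sum_{l\ne k}\omega_{kl}U_{\rho_{kl}}h_l=\mathbf 1\{k=j\}\{h^\circ-(\omega_{jj}-1)\mathcal R_jh^\circ\}.\tag{16}$$
In Hermite coefficients it reads $J_mh_{(m)}=H_m(t)\mathbf e_j$. Its left side is an injective operator. It is also the identity plus a compact operator, because $|\rho_{kl}|\le1-\nu$ for $k\ne l$. By the Fredholm alternative, (16) has a solution in our Banach space, and this solution must be $h^{j,t}$.

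By (9), $\sum_k\|h_k\|_2\le C$. Summing (16) over $k$ and applying (15) gives
$$\sum_k(\|h_k\|_*+\|h_k'\|_*)\le C_\varepsilon+C\varepsilon\sum_k\|h_k\|_* .$$
A small $\varepsilon$ proves (b).

Finally, (a) says that $(\mathcal Ah)_k'=\mathbf 1\{k=j\}\delta_t/\phi(t)$ in the sense of distributions. Integrating, and bounding the constants at $z=0$ by (b), gives (c). ∎

Put $M_1=(\log n)^{2/3}$ and $B_n=\exp\{(\log n)^{3/4}\}=n^{o(1)}$. Call $h$ *admissible* if each $h_k$ is Lipschitz and constant on each side of $[-M_1,M_1]$, and if
$$b_k:=\|h_k\|_\infty+\|h_k'\|_V\quad\text{satisfies}\quad\sum_kb_k\le B_n .$$
Let $\bar h^{j,t}_k(z)=h^{j,t}_k([z]_{M_1})$. By Lemma A.4(b,c), this field has $\sum_kb_k\le Ce^{2M_1}$, so it remains admissible after multiplication by any fixed power of $\log n$. Gaussian tails give $I(\bar h^{j,t}-h^{j,t})\le n^{-2}$.

For a fixed constant $A$, let
$$\mathcal W(A)=\{W\in\Lambda(R):\max_k\|W_k-Z^0_k\|_n^2\le A\eta\}.$$
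Let $F_j^W$ and $F_j^0$ be the empirical distribution functions of $W_j$ and $Z_j^0$.

**Lemma A.5 (Linearization).** *Uniformly in $W\in\mathcal W(A)$ and in $t$, with $\bar h=\bar h^{j,t}$,*
$$P_n\ell_{\bar h}(Z^0)-P_n\ell_{\bar h}(W)=\{F_j^0(t)-F^W_j(t)\}/\phi(t)+o(n^{-1/2}).$$

*Proof.* With $\rho=\rho_{kl}$, define
$$\Upsilon_{kl}(a,b)=\bar h_k(a)(b-\rho a)+\rho\int_0^a\bar h_k-\int_0^bU_\rho\bar h_k .$$
Since $\sum_l\omega_{kl}\rho_{kl}=1$,
$$-\ell_{\bar h}(z)=\sum_k(\mathcal A\bar h)_k(z_k)+\sum_{k\ne l}\omega_{kl}\Upsilon_{kl}(z_k,z_l).\tag{17}$$

*The pair terms.* We claim that $P_n\Upsilon_{kl}(W)-P_n\Upsilon_{kl}(Z^0)=O(b_k\eta)$. The gradient of $\Upsilon_{kl}$ is at most $Cb_k(1+|a|+|b|)$, and $P_n(W_k^2-M^2)_+\le4A\eta$ for every $k$. So clipping $W$ at $M$ costs $O(b_k\eta)$.

Interpolate the clipped columns by monotone functions $g_k=[\cdot]_M+\delta_k$. As in (12), $\|\delta_k\|_2^2\le C\eta$. The difference $\Upsilon_{kl}(g_k,g_l)-\Upsilon_{kl}([Z_k]_M,[Z_l]_M)$ equals
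$$(\bar h_k\circ g_k-\bar h_k)(g_l-\rho g_k)+\bar h_k\,(\delta_l-\rho\delta_k)+\rho\int_{[Z_k]_M}^{g_k}\bar h_k-\int_{[Z_l]_M}^{g_l}U_\rho\bar h_k .$$
After division by $b_k$, this is a sum of products covered by Lemma A.1(b), each having a factor of norm $O(\sqrt\eta)$. So $P_n$ may be replaced by $P$ at a cost of $O(b_k\eta)$.

Under $P$, clipping $Z$ is negligible. The first term has mean $O(b_k\eta)$, because $Z_l-\rho Z_k$ is centred and independent of $Z_k$. The remaining terms have mean
$$P[\bar h_k(Z_k)\delta_l(Z_l)]-\rho P[\bar h_k\delta_k]+\rho P[\bar h_k\delta_k]-P[(U_\rho\bar h_k)(Z_l)\delta_l(Z_l)]+O(b_k\eta)=O(b_k\eta).$$
This proves the claim. The pair terms in (17) thus contribute $O(B_n\eta)=o(n^{-1/2})$.

*The marginal terms.* It remains to replace $\mathcal A\bar h$ by $\mathcal Ah$ and apply Lemma A.4(c).

Let $|z|<M_1$ and $|\rho|\le1-\nu$. Then $\rho z+\sqrt{1-\rho^2}\xi$ leaves $[-M_1,M_1]$ only if $|\xi|>\nu M_1$. Hence $|U_\rho(h_l-\bar h_l)(z)|\le n^{-2}\|h_l\|_*$, and the total error from such $z$ is $O(1/n)$.

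For $|z|\ge M_1$, the $k$th error is at most $b_k'z^2$, where $\sum_kb_k'\le B_n$. Moreover,
$$P_n[W_k^2\mathbf 1\{|W_k|\ge M_1\}]\le C\eta+2P_n[(Z_k^0)^2\mathbf 1\{|Z_k^0|>M_1/2\}]\le C\eta$$
by Lemma A.1(b), and the same bound holds with $Z^0$ in place of $W$. The total error is again $O(B_n\eta)$. ∎

**Lemma A.6 (Change of latent variables).** *Fix parameters for $\mathcal D_0$ such that $\|\Gamma^{-1}-\Omega_0\|_{\max}\le C\epsilon_n$ and $\Pi(\mathcal W(A)\mid\beta,D,X)\to1$. Put*
$$S_h=\sqrt n\,P_n\Big[h(W)^\top\Gamma^{-1}W-\sum_kh_k'(W_k)\Big].$$
*Then, uniformly over admissible $h$,*
$$\mathbb E\big[e^{-S_h}\mathbf 1_{\mathcal W(2A)}\mid\beta,D,X\big]=e^{I(h)/2}\{1+o(1)\}.$$

*Proof.* The conditional density of $W$ on $\Lambda(R)$ is
$$q(W)\propto\exp\Big(-\tfrac12\sum_iW_i^\top\Gamma^{-1}W_i\Big)\prod_kw(y_k).$$
The map $\Psi(W)=W+h(W)/\sqrt n$ applies an increasing bijection of $\mathbb R$ to each column. It is therefore a bijection of $\Lambda(R)$. It moves each entry by at most $B_n/\sqrt n=o(\sqrt\eta)$, so $\Psi(\mathcal W(2A))\supset\mathcal W(A)$.

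Let $W\in\mathcal W(2A)$. The map changes $y_{ik}$ by at most $Cb_k(1+|y_{ik}|)/\sqrt n$. It therefore changes $\tau_k=O(\eta)$ by at most
$$Cb_kn^{-1/2}P_n[y_k^2\mathbf 1\{|y_k|>M/2\}]\le Cb_kn^{-1/2}\eta .$$
So the total change in $\sum_k\log w(y_k)$ is $O(B_n\sqrt n\,\eta\log n)=o(1)$.

The Lipschitz property and Lemma A.1(b) with $\lambda=\sqrt\eta$ give
$$P_nh_k(W_k)h_l(W_l)=Ph_kh_l+O(b_kb_l\sqrt\eta),\qquad P_nh_k(W_k)W_l=Ph_kZ_l+O(b_k\sqrt\eta).\tag{18}$$
Also $\|F_k^W-\Phi\|_\infty\le C\,\mathsf d(W_k)^{1/2}\le C\eta^{1/4}$, so
$$P_nh_k'(W_k)^2=Ph_k'^2+O(b_k^2\eta^{1/4}).$$
Expanding the Gaussian exponent and the Jacobian to second order now gives
$$\log\frac{q(\Psi W)\,|\det\nabla\Psi(W)|}{q(W)}=-S_h-\tfrac12I(h)+o(1).$$
The integral of this ratio against $q$ over $\mathcal W(2A)$ is the conditional probability of $\Psi(\mathcal W(2A))$, which tends to one. ∎

### A.6 Proof of Theorem 5.3

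The posterior of $(\Sigma,Z)$ is the same given any member of $[\mathcal D_0]$. By Theorem 5.2, we may therefore condition on $\mathcal D=\mathcal D_0$, and Theorem 5.1 remains valid. All covariance matrices below are bounded, so we may pass to subsequences along which they converge.

*Step 1: Correlations.* Let $\chi(\Gamma)=\sum a_{jk}\Gamma_{jk}$ with $\sum|a_{jk}|\le C$. Put $\tilde\upsilon_j=(\tilde\beta_j,\tilde D_j)$, and let $\upsilon_j(A)$ be the regression parameters of node $j$ computed from a matrix $A$.

By (8) and Theorem 5.1, $\max_j\|\tilde\upsilon_j-\upsilon_j(\Sigma_0)\|\le C\epsilon_n$ with probability tending to one. Since degrees are bounded, the rescaled precision matrix is within $C\epsilon_n$ of $\Omega_0$ in operator norm. The same then holds for $\Gamma^{-1}$, and $\kappa_j\Sigma_{jj}=1+O(\epsilon_n)$ uniformly in $j$.

The functional $\chi$ is unaffected by rescaling. Expanding the matrix inverse and the standardization gives
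$$\chi(\Gamma)-\chi(\Sigma_0)=\sum_j\dot\chi_j^\top\{\tilde\upsilon_j-\upsilon_j(\Sigma_0)\}+O(\epsilon_n^2),\qquad\sum_j\|\dot\chi_j\|\le C.\tag{19}$$
The summability holds because $\Sigma_0$ has bounded absolute row sums, by (9).

Let $\mathcal I_j$ and $\dot\ell_j$ be the information and score of the $j$th Gaussian regression. By (8), the vectors $\sqrt n\{\tilde\upsilon_j-\upsilon_j(\tilde\Gamma)\}$ can be coupled with independent $\mathcal N(0,\mathcal I_j^{-1})$ vectors, with $L^1$ errors that are $o(1)$ uniformly in $j$. Also $\upsilon_j(\tilde\Gamma)=\upsilon_j(\hat\Gamma^0)+O(\eta)$.

By the expansion (19), the posterior centre is thus $\chi$ evaluated at the Gaussian DAG fitted to $\hat\Gamma^0$, up to $o(n^{-1/2})$. By scale invariance, we may fit to the sample covariance of $Z^0$ instead. Linearizing each regression gives the centre $\chi(\Sigma_0)+P_n\tilde\chi+o(n^{-1/2})$, where $\tilde\chi=\sum_j\dot\chi_j^\top\mathcal I_j^{-1}\dot\ell_j$. Hence, given the data,
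$$\sqrt n\{\chi(\Gamma)-\chi(\Sigma_0)\}-\mathbb G_n\tilde\chi\quad\text{is asymptotically}\quad\mathcal N(0,P\tilde\chi^2).\tag{20}$$

The function $\tilde\chi$ is a score $\ell_B$, and it represents the derivative of $\chi$ on all such scores. By (3), $P\tilde\chi\ell_h$ depends only on the linear part of $h$. For linear $h$, the score $\ell_h$ is that of a rescaling, which leaves $\chi$ unchanged. So $P\tilde\chi\ell_h=0$ for all $h$, and $\tilde\chi$ is the efficient influence function of $\chi$.

*Step 2: Expansion of the margins.* We have $W_j=\Sigma_{jj}^{-1/2}\bar Z_j\mathbf 1+(\kappa_j\Sigma_{jj})^{-1/2}y_j$, and $\Sigma_{jj}^{-1/2}\bar Z_j\sim\mathcal N(0,1/n)$. Thus $W\in\mathcal W(A)$ with probability tending to one, for some $A$. By Markov's inequality, the hypotheses of Lemma A.6 hold on a set of parameters whose posterior probability tends to one.

Take $h=h^{j,t}$ and $\bar h=\bar h^{j,t}$. By (18), and because $B_n\sqrt{L\eta}\to0$,
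$$-\sqrt nP_n\ell_{\bar h}(W)=S_{\bar h}-\sqrt n\,P[h^\top(\Gamma^{-1}-\Omega_0)Z]+o(1).$$
Define
$$\chi_j(\Gamma)=\sum_k(J_1^{-1})_{kj}(\Omega_0\Gamma)_{kk}.$$
By (9), this is a functional of the type treated in Step 1. Use (3), the identity $(\Gamma^{-1}-\Omega_0)\Sigma_0=-\Gamma^{-1}(\Gamma-\Sigma_0)$, and $h_{(1)}=tJ_1^{-1}\mathbf e_j$. They show that
$$P[h^\top(\Gamma^{-1}-\Omega_0)Z]=-t\{\chi_j(\Gamma)-\chi_j(\Sigma_0)\}+O(\epsilon_n^2).$$
Lemma A.5 now gives, uniformly in $t$,
$$\frac{\sqrt n\{F^0_j(t)-F_j^W(t)\}}{\phi(t)}=\mathbb G_n\ell_{\bar h^{j,t}}+S_{\bar h^{j,t}}+t\sqrt n\{\chi_j(\Gamma)-\chi_j(\Sigma_0)\}+o_P(1).\tag{21}$$

*Step 3: Equicontinuity.* Work on a dyadic grid of mesh of order $1/n$ in $[-T-1,T+1]$. Let $Y(t)$ be either of the first two terms on the right of (21). For grid points $s,t$ and $|\lambda|\le\log^2n$,
$$\mathbb E\,e^{\lambda\{Y(t)-Y(s)\}}\le2e^{C\lambda^2|t-s|}.$$
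For $S$, the expectation is conditional and restricted to $\mathcal W(2A)$, and the bound follows from Lemmas A.6 and A.4(a). For $\mathbb G_n$, an admissible $h$ makes $\ell_h$ centred with sub-Gaussian norm $O(B_n)$. Hence $\log\mathbb Ee^{\mathbb G_n\ell_h}=I(h)/2+O(B_n^3/\sqrt n)$.

At a level $2^{-k}\ge\log^{-4}n$, the choice $\lambda=\pm2^{k/2}$ bounds the expected largest increment by $Ck2^{-k/2}$. The choice $\lambda=\pm\log^2n$ bounds the expected largest increment between the last such level and the full grid by $C/\log n$. Chaining shows that $Y$ is bounded in probability and asymptotically equicontinuous on the grid.

By (21) and Donsker's theorem, the same holds for $\sqrt n(F_j^W-\Phi)$. Monotonicity extends it to the whole interval. Definition (5) gives $F_j^W(t+\zeta_j(t)/\sqrt n)=F_j^0(t)$. It follows that $\sup_{|t|\le T}|\zeta_j(t)|=O_P(1)$, and that $\zeta_j(t)$ equals the left side of (21) up to $o_P(1)$, uniformly. This proves the equicontinuity assertion.

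*Step 4: The limit and its efficiency.* Put
$$\tilde f_{j,t}=\ell_{h^{j,t}}+t\tilde\chi_j .$$
This function lies in the tangent space, and $P\tilde f_{j,t}\ell_g=g_j(t)$ by Lemma A.4(a) and Step 1.

Let $B$ be a direction that preserves the unit variances. The derivative of $\chi_j$ along $B$ is $-\sum_k(J_1^{-1})_{kj}(B\Sigma_0)_{kk}$, so (3) gives $P\tilde f_{j,t}\ell_B=0$. These two kinds of score span the tangent space. Hence $\tilde f_{j,t}$ is the efficient influence function of $f_j(f_{0j}^{-1}(t))$.

By Steps 2 and 3,
$$\zeta_j(t)-\mathbb G_n\tilde f_{j,t}=S_{\bar h^{j,t}}+t\big[\sqrt n\{\chi_j(\Gamma)-\chi_j(\Sigma_0)\}-\mathbb G_n\tilde\chi_j\big]+o_P(1).$$
Apply Lemma A.6 to linear combinations of the fields $\bar h^{j,t}$. Given the data and the parameters, the $S$ terms are asymptotically centred Gaussian with the deterministic covariance $I(h^{j,t},h^{k,s})$. They are therefore asymptotically independent of the terms governed by (20).

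Since every $\ell_h$ is orthogonal to every $\tilde\chi$, the resulting joint covariance is $P\tilde\vartheta\tilde\vartheta^\top$. This proves the posterior limit. Finally, $\tilde\vartheta$ has bounded fourth moments, by (19) and Lemma A.4(b). Lyapunov's theorem gives the sampling limit. ∎

### A.7 Proofs of Proposition 5.5 and Corollary 5.4

*Proof of Proposition 5.5.* By (2) and (3), the tangent space is an orthogonal sum. One summand is spanned by the $\ell_B$ and the $\ell_h$ with affine $h$, and it contributes $V^{\rm G}$. The others are $\{\ell_h:h_k=a_kH_m,\ a\in\mathbb R^p\}$ for $m\ge2$. On the $m$th of these, the squared norm is $a^\top J_ma$ and the derivative of (1) is $c_m^\top a$. Its contribution is therefore $c_m^\top J_m^{-1}c_m$. ∎

*Proof of Corollary 5.4.* The functional (1) is smooth in $f_u(x)$, $f_v(x')$ and boundedly many correlations. By Assumption 1, its first two derivatives are bounded near the truth. Its efficiency bound is bounded away from zero, since constant fields alone contribute $c_0^\top\Sigma_0c_0=\phi((t-\theta s)/\varsigma)^2$. The delta method and Theorem 5.3 give the first two claims.

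For the bands, index by $(s,t)\in[-T,T]^2$. By Lemma A.4(a), the covariance functions are equicontinuous, so we may assume that they converge. The posterior process is asymptotically equicontinuous by Theorem 5.3.

The median process is also asymptotically equicontinuous. Suppose the posterior oscillation on the cells of a fixed grid is at most $\varepsilon$ with probability $1-\varepsilon$. Then, up to $\varepsilon$, each median lies between the $\frac12\pm\varepsilon$ quantiles at the nearest grid point. By the finite-dimensional limit, those quantiles differ by $O(\varepsilon)+o_P(1)$.

Hence the posterior process centred at the median, and the sampling process of the median, converge to the same continuous Gaussian process. Its sup norm has a continuous law, which gives the third claim. The last two assertions follow from Theorem 5.2, since the posterior is uniform within $[\mathcal D_0]$. ∎
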